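# Sharp uniform global error bound for convex inclusion problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study global error bounds for the convex inclusion $Ax-b\in K$ that hold with one constant for all feasible $b$. For a closed convex set $K$ in a Banach space, we prove an exact formula for the least constant, provided the set of feasible parameters has nonempty relative interior. This proviso is automatic in $\mathbb R^m$. There the formula replaces the sufficient condition of He (J. Glob. Optim. 39, 419–426, 2007) by a necessary and sufficient one, and we also settle He's question on the sharpness of the constant. For finite dimensional spaces and $K$ with nonempty interior, we compute the distance from $A$ to the mappings that have no uniform bound. If in addition $K\subset\mathbb R^m$ is semialgebraic, line-free and not polyhedral, and there are at most $m-2$ unknowns, the uniform bound fails on a nonempty open set of mappings. An application to convex multifunctions is given.

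**Keywords** Error bound · Convex inclusion · Hoffman constant · Radius of stability · Convex multifunction

## 1 Introduction

Let $A$ be a continuous linear mapping between real Banach spaces $X$ and $Y$, and let $K\subset Y$ be nonempty, closed and convex. The inclusion

$$Ax-b\in K \tag{1}$$

has a nonempty solution set $S_b$ exactly when $b\in D:=A(X)-K$. We say that (1) has a *uniform global error bound* if, for some $\tau\ge0$,

$$\operatorname{dist}(x,S_b)\le\tau\operatorname{dist}(Ax-b,K)\quad\text{for all }x\in X,\ b\in D. \tag{2}$$

We write $\tau(A)$ for the least such $\tau$, and put $\tau(A)=\infty$ if there is none.

Hoffman [8] proved (2) for finite systems of linear inequalities. The least constant is known for polyhedral sets [3,9,12] and for continuous semi-infinite linear systems [4]. Walkup and Wets [17] showed that, in finite dimensions, Lipschitz behaviour of all families of parallel sections characterizes polyhedra. For other sets, therefore, the answer must depend on $A$. Error bounds at one fixed parameter are characterized in [4,11,18].

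For a general closed convex set $K\subset\mathbb R^m$, Burke and Tseng [3, Theorem 9] obtained a uniform bound on the relative interior of $D$ when $A(X)+K_\infty=\mathbb R^m$, where $K_\infty$ is the recession cone. He [6, Theorem 3.2] proved (2) on all of $D$ under the weaker condition

$$\ker(A^*)\cap\overline{\operatorname{barr}(K)}=L,\qquad\text{where } L:=\ker(A^*)\cap(K-K)^\perp \tag{3}$$

and $\operatorname{barr}(K)$ is the barrier cone. The constant obtained there is

$$\gamma:=\sup\{\|u\|:u\in\overline{\operatorname{barr}(K)}\cap L^\perp,\ \|A^*u\|\le1\}, \tag{4}$$

and [6, Example 3.1] leaves open whether it is always the least one. Condition (3) is far from necessary. It does not cover Hoffman's theorem, and for a compact set with nonempty interior it holds only when $A$ is surjective.

In this paper we single out a subcone $\operatorname{bas}(A,K)$ of $\operatorname{barr}(K)$, whose elements play the role of the basic dual solutions of linear programming. The main result, Theorem 3.1, states that

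$$\tau(A)=\sup\{\operatorname{dist}(u,L):u\in\operatorname{bas}(A,K),\ \|A^*u\|\le1\} \tag{5}$$

whenever $D$ has nonempty relative interior. Both sides may be infinite. For $Y=\mathbb R^m$ it follows, with no further assumption, that a uniform global error bound exists *if and only if*

$$\ker(A^*)\cap\overline{\operatorname{bas}(A,K)}=L. \tag{6}$$

This criterion contains the theorems of both Hoffman and He. We also show that, under (3), $\gamma$ is optimal for the Euclidean norm but not for every norm.

In Section 4 we let $A$ vary, assuming finite dimensions and $\operatorname{int}K\neq\emptyset$. We find the exact size of the perturbations of $A$ needed to make the constant locally unbounded, and of those needed to destroy the bound. For linear inequalities, the stability of Hoffman constants was studied in [1,10]. We then strengthen the converse of Walkup and Wets for line-free semialgebraic sets, when $\dim X\le m-2$. Section 5 treats convex multifunctions.

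Several ideas are borrowed. Estimating the distance by Fenchel duality and discarding redundant multipliers is the method of [3], and the inequality "$\le$" in (5) adapts it. The main new point in (5) is the reverse inequality for arbitrary closed convex sets. Its proof uses the classical Lipschitz extension by convolution with the norm [7]. The rank-one perturbation in Section 4 is the usual one in theorems on the distance to ill-posedness [5,13].

## 2 Preliminaries

Closed unit balls are denoted by $\mathbb B$, and dual spaces carry the dual norms. We use the conventions $\inf\emptyset=\infty$ and $1/0=\infty$. If $\dim Y<\infty$, all results on (1) in Section 3 hold for an arbitrary normed space $X$, as in [6]. Indeed, passing to the finite dimensional space $X/\ker(A)$ changes neither (2) nor $\|A^*u\|$.

We write $\sigma(u):=\sup_{k\in K}\langle u,k\rangle$ for $u\in Y^*$, so that $\operatorname{barr}(K)=\{u:\sigma(u)<\infty\}$. The normal cone at $y\in K$ is $N(K,y):=\{u:\langle u,y\rangle=\sigma(u)\}$.

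Let $Y_0$ be the closed linear span of $D-D$. Its annihilator is $L$, so $\operatorname{dist}(u,L)$ is the norm of the restriction of $u$ to $Y_0$. Note that $A(X)\subset Y_0$ and $Ax-b-K\subset Y_0$ for $b\in D$. The relative interior $\operatorname{ri}D$ is the interior of $D$ in its closed affine hull. It is nonempty if $\dim Y<\infty$ or $\operatorname{int}K\ne\emptyset$.

For $u\in\operatorname{barr}(K)$, the directions along which $\sigma$ is affine near $u$ form the set

$$W(u):=\{w\in Y^*:\sigma(u+tw)+\sigma(u-tw)=2\sigma(u)\text{ for some }t>0\}.$$

The inequality "$\ge$" always holds here, by convexity. We call $u$ *basic* if it belongs to

$$\operatorname{bas}(A,K):=\{u\in\operatorname{barr}(K):W(u)\cap\ker(A^*)=L\}.$$

**Lemma 2.1** *Let $u\in\operatorname{barr}(K)$.*

(a) *$W(u)$ is a linear subspace containing $u$ and $(K-K)^\perp=W(0)$. Moreover, $W(\lambda u+l)=W(u)$ for $\lambda>0$ and $l\in(K-K)^\perp$. Hence $\operatorname{bas}(A,K)$ is a cone that contains $0$ and is invariant under translation by $L$.*

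(b) *If $u\in N(K,y)$, then $W(u)$ is the span of the smallest face of $N(K,y)$ containing $u$.*

(c) *Let $Y=\mathbb R^m$, and let $F(u)$ be the face of the cone $\operatorname{epi}\sigma$ having $(u,\sigma(u))$ in its relative interior. Then $F(u)$ lies in the graph of $\sigma$, and the projection $\pi(w,s):=w$ maps $\operatorname{span}F(u)$ isomorphically onto $W(u)$.*

*Proof* (a) The function $w\mapsto\sigma(u+w)+\sigma(u-w)-2\sigma(u)$ is convex, even and nonnegative. Its zero set is thus convex and symmetric, and the cone $W(u)$ generated by that set is a subspace. The other assertions follow from positive homogeneity and the identity $\sigma(v+l)=\sigma(v)+\sigma(l)$ for $l\in(K-K)^\perp$.

(b) We have $\sigma(u\pm tw)\ge\langle u\pm tw,y\rangle$, and the right sides add up to $2\sigma(u)$. So $w\in W(u)$ exactly when $u\pm tw\in N(K,y)$ for some $t>0$. These vectors $w$ form the span of the smallest face containing $u$.

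(c) If $(v,s)\in F(u)$, then $(u,\sigma(u))$ is a convex combination of $(v,s)$, with positive weight, and another point of $\operatorname{epi}\sigma$. Convexity of $\sigma$ forces $s=\sigma(v)$. Next, $(w,s)\in\operatorname{span}F(u)$ if and only if $\sigma(u\pm tw)\le\sigma(u)\pm ts$ for some $t>0$. Such an $s$ exists exactly when $w\in W(u)$, and $w=0$ forces $s=0$. □

## 3 Sharp error bound for convex inclusions

We begin with a standard iteration.

**Lemma 3.1** *Let $b\in D$, $c\ge0$ and $r(x):=\operatorname{dist}(Ax-b,K)$. Suppose that for all $x\in X$ and $\varepsilon>0$ there is $x'$ with $\|x'-x\|\le c\,r(x)+\varepsilon$ and $r(x')\le\varepsilon$. Then $\operatorname{dist}(x,S_b)\le c\,r(x)$ for all $x$.*

*Proof* Starting from $x_0=x$, choose $x_j$ with $\|x_j-x_{j-1}\|\le c\,r(x_{j-1})+2^{-j}\varepsilon$ and $r(x_j)\le2^{-j}\varepsilon$. The sequence is Cauchy. Its limit lies in $S_b$, at distance at most $c\,r(x)+(c+1)\varepsilon$ from $x$. □

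The next lemma is the Robinson–Ursescu theorem; see [14].

**Lemma 3.2** *Let $\Phi:X\rightrightarrows Z$ be a multifunction between Banach spaces with closed convex graph. If $0\in\Phi(x_0)$ and $0\in\operatorname{int}\Phi(X)$, then $0\in\operatorname{int}\Phi(x_0+\mathbb B)$.*

The following dual form of (2) needs no interiority assumption.

**Proposition 3.1** *Let $0\le c<\infty$. Then $\tau(A)\le c$ if and only if every $u\in\operatorname{barr}(K)$ has a decomposition*

$$u=p+z,\qquad A^*z=0,\qquad\|p\|\le c\|A^*u\|,\qquad\sigma(u)=\sigma(p)+\sigma(z). \tag{7}$$

*In every such decomposition, $z\in\operatorname{barr}(K)$ and $z\in W(z)\subset W(u)$.*

*Proof* Suppose that $\tau(A)\le c$, and let $u\in\operatorname{barr}(K)$. Put $\kappa:=c\|A^*u\|$ and

$$v(b):=\sup_{x\in S_b}\langle A^*u,x\rangle\le\langle u,b\rangle+\sigma(u),\qquad b\in D.$$

The function $v$ is real valued and concave. It is $\kappa$-Lipschitz on $D$, because (2) gives $\operatorname{dist}(x,S_b)\le c\|b-b'\|$ for $x\in S_{b'}$. Therefore

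$$g(y):=\sup_{b\in D}\{v(b)-\kappa\|y-b\|\}$$

is a finite, concave, $\kappa$-Lipschitz extension of $v$ to $Y$.

The open convex set $\{(y,t):t<g(y)\}$ is disjoint from the convex set $\{(b,t):b\in D,\ t\ge\langle u,b\rangle+\sigma(u)\}$. A separating hyperplane cannot be vertical, since $g$ is finite everywhere. So there are $p\in Y^*$ and $\alpha\in\mathbb R$ with

$$g(y)\le\langle p,y\rangle+\alpha\quad(y\in Y),\qquad\langle p,b\rangle+\alpha\le\langle u,b\rangle+\sigma(u)\quad(b\in D).$$

As $g(y)\ge g(0)-\kappa\|y\|$, the first inequality gives $\|p\|\le\kappa$. For $k\in K$ we have $0\in S_{-k}$, so $g(-k)\ge0$. The first inequality therefore also gives $\sigma(p)\le\alpha$.

Put $z:=u-p$. The second inequality, with $b=Ax-k$ for arbitrary $x\in X$ and $k\in K$, gives $A^*z=0$ and $\sigma(z)\le\sigma(u)-\alpha$. Hence $\sigma(p)+\sigma(z)\le\sigma(u)$, and subadditivity yields (7).

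Conversely, suppose that the decompositions exist. Fix $x\in X$ and $b\in D$, and put $r:=\operatorname{dist}(Ax-b,K)$. In (7) we have $\langle z,Ax-b\rangle\le\sigma(z)$, since $b\in D$ and $A^*z=0$. Thus, for all $u\in\operatorname{barr}(K)$,

$$\langle u,Ax-b\rangle-\sigma(u)\le\langle p,Ax-b\rangle-\sigma(p)\le r\|p\|\le cr\|A^*u\|.$$

The support function of $K+crA(\mathbb B)$ is $\sigma(u)+cr\|A^*u\|$, so $Ax-b$ lies in the closure of this convex set. Lemma 3.1 now gives $\tau(A)\le c$.

Finally, (7) shows that $\sigma(z)<\infty$. If $\sigma(z+tw)+\sigma(z-tw)=2\sigma(z)$, then

$$\sigma(u+tw)+\sigma(u-tw)\le2\sigma(p)+2\sigma(z)=2\sigma(u).$$

Hence $W(z)\subset W(u)$, and $z\in W(z)$ by Lemma 2.1(a). □

**Theorem 3.1** *Let $A:X\to Y$ be a continuous linear mapping between Banach spaces, and let $K\subset Y$ be nonempty, closed and convex. If $\operatorname{ri}(A(X)-K)\ne\emptyset$, then*

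$$\tau(A)=\sup\{\operatorname{dist}(u,L):u\in\operatorname{bas}(A,K),\ \|A^*u\|\le1\}.$$

*Proof* Denote the supremum by $\mu$. Suppose that $\tau(A)<\infty$, and decompose a basic vector $u$ as in (7) with $c=\tau(A)$. Then $z\in W(u)\cap\ker(A^*)=L$, so

$$\operatorname{dist}(u,L)\le\|p\|\le\tau(A)\|A^*u\|.$$

This proves $\mu\le\tau(A)$.

For the reverse inequality, assume $\mu<\infty$. First fix $b\in\operatorname{ri}D$, $x_0\in S_b$ and $x\in X$, and put $d:=\operatorname{dist}(x,S_b)$. Lemma 3.2, applied to $x'\mapsto Ax'-b-K$ with values in $Y_0$, gives $\delta>0$ such that

$$Y_0\cap\delta\mathbb B\subset A(x_0+\mathbb B)-b-K. \tag{8}$$

Define

$$\psi(u):=\langle u,Ax-b\rangle-\sigma(u)=\inf_{k\in K}\langle u,Ax-b-k\rangle.$$

Taking $k=Ax'-b$ with $x'\in S_b$, we see that

$$\psi(u)\le d\quad\text{whenever }\|A^*u\|\le1. \tag{9}$$

By (8), the nonnegative convex function $y\mapsto\operatorname{dist}(x,S_{b+y})$ on $Y_0$ is bounded above near $0$. It therefore has a subgradient at $0$, which we extend to a functional $-u_0\in Y^*$. Taking $y=Ax'-b-k$ in the subgradient inequality gives

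$$\|x-x'\|\ge d-\langle u_0,Ax'-b-k\rangle\quad\text{for all }x'\in X,\ k\in K.$$

Letting $x'$ vary shows that $\|A^*u_0\|\le1$, and taking $x'=x$ shows that $\psi(u_0)\ge d$. So the convex set

$$M:=\{u\in Y^*:A^*u=A^*u_0,\ \psi(u)\ge d\}$$

is nonempty, and $\psi=d$ on $M$ by (9).

The conditions defining $M$ involve only values of $u$ on $Y_0$. Hence the set $M_0\subset Y_0^*$ of restrictions of its elements is weak\* closed and convex. It is also bounded. Indeed, write $y\in Y_0\cap\delta\mathbb B$ as $Ax'-b-k$ according to (8). Then, for $u\in M$,

$$0\le\langle u,Ax-b-k\rangle=\langle A^*u_0,x-x'\rangle+\langle u,y\rangle\le\|x-x_0\|+1+\langle u,y\rangle.$$

By the Alaoglu and Krein–Milman theorems, some $u\in M$ restricts to an extreme point of $M_0$.

This $u$ is basic. To see this, let $w\in W(u)\cap\ker(A^*)$. For some $t>0$ we have $\psi(u+tw)+\psi(u-tw)=2d$, so (9) gives $u\pm tw\in M$. By extremality $w$ vanishes on $Y_0$, that is, $w\in L$. Since $Ax-b-K\subset Y_0$, we conclude that

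$$d=\psi(u)\le\operatorname{dist}(u,L)\operatorname{dist}(Ax-b,K)\le\mu\operatorname{dist}(Ax-b,K).$$

Now let $b\in D$ be arbitrary, and take $b_j\in\operatorname{ri}D$ with $b_j\to b$. For each $x$ there are $x_j\in S_{b_j}$ with

$$\|x-x_j\|\le\mu\operatorname{dist}(Ax-b_j,K)+1/j,\qquad\operatorname{dist}(Ax_j-b,K)\le\|b_j-b\|.$$

So Lemma 3.1 applies with $c=\mu$, and $\tau(A)\le\mu$. □

**Remark 3.1** The assumption $\operatorname{ri}D\neq\emptyset$ cannot be omitted. Let $X=\mathbb R$, let $K$ be the nonnegative cone of $Y=L^2[0,1]$, and let $Ax$ be the constant function $x$. Taking $x=0$ and for $b$ the characteristic function of a short interval shows that $\tau(A)=\infty$. On the other hand, for every nonzero $u\le0$ there is a bounded $h$ with $hu\ne0$ and $\int hu=0$. Then $hu\in W(u)\cap\ker(A^*)$, while $L=\{0\}$. So only $0$ is basic.

**Corollary 3.1** *Let $X$ be a normed space, $A:X\to\mathbb R^m$ continuous and linear, and $K\subset\mathbb R^m$ nonempty, closed and convex. Then (1) has a uniform global error bound if and only if (6) holds, and the least constant is given by (5).*

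*Proof* Theorem 3.1 gives (5). If $\tau(A)<\infty$, the inequality $\operatorname{dist}(u,L)\le\tau(A)\|A^*u\|$ extends to the closure of $\operatorname{bas}(A,K)$, which yields (6). If $\tau(A)=\infty$, then (5) and Lemma 2.1(a) provide basic vectors $u_j$ with $\|u_j\|=\operatorname{dist}(u_j,L)=1$ and $A^*u_j\to0$. Any cluster point violates (6). □

**Remark 3.2** Condition (3) implies (6), because $L\subset\operatorname{bas}(A,K)\subset\operatorname{barr}(K)$. Polyhedrality of $K$ also implies (6). In that case Lemma 2.1(c) shows that there are only finitely many subspaces $W(u)$. So the closure of $\operatorname{bas}(A,K)$ lies in the union of those that meet $\ker(A^*)$ in $L$. For $K=\mathbb R^m_+$, a vector $u\le0$ is basic exactly when the rows of $A$ indexed by its support are linearly independent. Then (5) reduces to the known formula of [3, Theorem 8]; see also [4, Theorem 1].

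The next corollary and example answer the question raised in [6].

**Corollary 3.2** *Let $X$ and $Y$ be Banach spaces. If $\ker(A^*)\cap\operatorname{barr}(K)=L$, then*

$$\tau(A)=\sup\{\operatorname{dist}(u,L):u\in\operatorname{barr}(K),\ \|A^*u\|\le1\}.$$

*In particular, if $Y=\mathbb R^m$ and (3) holds, then $\gamma=\tau(A)$ whenever $L=\{0\}$ or $\mathbb R^m$ carries the Euclidean norm.*

*Proof* Under the hypothesis, (7) forces $z\in L$. Conversely, each $z\in L$ satisfies $A^*z=0$ and $\sigma(u)=\sigma(u-z)+\sigma(z)$. Also, $\operatorname{dist}(u,L)$ is attained, since $L$ is weak\* closed. By Proposition 3.1, $\tau(A)\le c$ is therefore equivalent to $\operatorname{dist}(u,L)\le c\|A^*u\|$ on $\operatorname{barr}(K)$. This proves the formula.

In $\mathbb R^m$ the last inequality passes to $\overline{\operatorname{barr}(K)}$, which settles the case $L=\{0\}$. In the Euclidean case, orthogonal projection onto $L^\perp$ maps $\overline{\operatorname{barr}(K)}$ into itself, preserves $A^*u$, and sends $u$ to a vector of norm $\operatorname{dist}(u,L)$. □

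**Example 3.1** Let $X=\mathbb R$, $Y=\mathbb R^2$ with the maximum norm, $K=\{0\}$ and $Ax=(2x,x)$. Then (3) holds and $\tau(A)=1/2$. However, $L^\perp=\mathbb R(2,1)$, so $\gamma=\|(2,1)/5\|_1=3/5$.

The following set is covered neither by Hoffman's theorem nor by (3).

**Example 3.2** In Euclidean $\mathbb R^3$ consider the lens

$$K:=\{(s,t)\in\mathbb R^2\times\mathbb R:|t|\le1-\|s\|^2\}.$$

Let $X=\mathbb R$ and $Ax=xa$, where $a=(a',a_3)\ne0$. Here $\operatorname{barr}(K)=\mathbb R^3$ and $L=\{0\}$, so (3) fails for every $a$.

At a boundary point with $\|s\|<1$, the normal cone is generated by one of the vectors $(2s,\pm1)$. When $\|s\|=1$, it is generated by both. Put $Q:=\{(p,q):\|p\|\le2|q|\}$. By Lemma 2.1(b), $W(u)=\mathbb Ru$ for $u\in Q$, and $\dim W(u)=2$ otherwise. So the nonzero basic vectors form the set $Q\setminus a^\perp$, which is dense in $Q$.

By Corollary 3.1, a uniform bound exists exactly when $Q\cap a^\perp=\{0\}$, that is, when $2\|a'\|<|a_3|$. For $a=(0,0,1)$, formula (5) gives $\tau(A)=\sqrt5$.

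## 4 Stability of the error bound

Throughout this section, $X$ has finite dimension $n\ge1$, $Y=\mathbb R^m$, and $K\ne\mathbb R^m$ is closed and convex with nonempty interior. The norms are arbitrary. Let $\mathcal L$ be the space of linear mappings $X\to\mathbb R^m$ with the operator norm. Note that $L=\{0\}$ for every $A\in\mathcal L$.

We introduce two sets that do not depend on $A$:

$$\operatorname{ext}_n(K):=\{u\in\operatorname{barr}(K):\dim W(u)\le n\},$$

$$\operatorname{acc}_n(K):=\{u:\|u\|=1,\ u=\lim u_j\text{ for some }u_j\in\operatorname{ext}_n(K)\text{ with }u\notin W(u_j)\text{ for all }j\}.$$

The cone $\operatorname{ext}_n(K)$ is nonzero, since it contains the normals at smooth boundary points of $K$. Put

$$\rho(A):=\inf\{\|A^*u\|:u\in\operatorname{ext}_n(K),\ \|u\|=1\},\qquad R(A):=\inf\{\|A^*u\|:u\in\operatorname{acc}_n(K)\}.$$

The function $\rho$ is 1-Lipschitz, and $\rho(A)>0$ if and only if

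$$\ker(A^*)\cap\overline{\operatorname{ext}_n(K)}=\{0\}. \tag{10}$$

Condition (3) implies (10), and the two coincide when $n\ge m$.

Given a unit functional $u$, choose a unit vector $y$ with $\langle u,y\rangle=1$ and set $A_ux:=Ax-\langle A^*u,x\rangle y$. Then

$$A_u^*u=0,\qquad\|A_u-A\|=\|A^*u\|. \tag{11}$$

**Theorem 4.1** *Under the assumptions of this section, the following hold.*

(a) *$\tau(A)\le1/\rho(A)$ for every $A\in\mathcal L$. Equality holds under (10), and also for all $A$ outside a countable union of proper algebraic subsets of $\mathcal L$. Thus (10) is always sufficient for a uniform global error bound, and it is necessary for almost every $A$.*

(b) *$\limsup_{B\to A}\tau(B)=1/\rho(A)$ for every $A$. Thus $\tau$ is bounded near $A$ if and only if (10) holds.*

(c) *$\rho(A)$ is the distance from $A$ to the set of mappings at which $\tau$ is not locally bounded.*

*Proof* (a) If $u$ is basic, then $A^*$ is injective on $W(u)$, so $u\in\operatorname{ext}_n(K)$. The inequality follows from Theorem 3.1.

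Assume (10), so that $\tau(A)<\infty$. Decompose $u\in\operatorname{ext}_n(K)$ as in (7) with $c=\tau(A)$. Since $W(z)\subset W(u)$, we have $z\in\operatorname{ext}_n(K)\cap\ker(A^*)=\{0\}$. Hence $\|u\|\le\tau(A)\|A^*u\|$, which gives equality.

Next, let $\{u_j\}$ be a countable dense subset of the unit vectors in $\operatorname{ext}_n(K)$. Since $\dim W(u_j)\le n$, the mappings $A$ for which $A^*$ is not injective on $W(u_j)$ form a proper algebraic subset of $\mathcal L$. Outside these subsets every $u_j$ is basic, and so

$$\tau(A)\ge\sup_j1/\|A^*u_j\|=1/\rho(A).$$

(b) By (a), $\tau\le1/\rho$ everywhere, with equality on a dense set. The assertion follows from the continuity of $\rho$.

(c) By (b), the set in question is $\{B:\rho(B)=0\}$. Its distance from $A$ is at least $\rho(A)$, because $\rho$ is 1-Lipschitz. It is at most $\rho(A)$ by (11), applied to the unit vectors of $\operatorname{ext}_n(K)$. □

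The constant may be finite throughout a neighbourhood of $A$ without being bounded there. The next theorem measures how far $A$ is from losing the bound altogether.

**Theorem 4.2** *Under the assumptions of this section, for every $A\in\mathcal L$,*

$$\inf\{\|B-A\|:B\in\mathcal L,\ \tau(B)=\infty\}=R(A).$$

*Proof* Suppose that $\tau(B)=\infty$. By Corollary 3.1, some unit vector $u\in\ker(B^*)$ is a limit of vectors $u_j\in\operatorname{bas}(B,K)\subset\operatorname{ext}_n(K)$. Since $W(u_j)\cap\ker(B^*)=\{0\}$, we have $u\notin W(u_j)$. Hence $u\in\operatorname{acc}_n(K)$, and

$$R(A)\le\|A^*u\|=\|(A-B)^*u\|\le\|A-B\|.$$

Conversely, let $u\in\operatorname{acc}_n(K)$, with $u_j$ as in the definition. Consider the linear space $\mathcal L_u:=\{B\in\mathcal L:B^*u=0\}$. Since $u\notin W(u_j)$ and $\dim W(u_j)\le n$, some $B\in\mathcal L_u$ has $B^*$ injective on $W(u_j)$. The elements of $\mathcal L_u$ without this property therefore form a proper algebraic subset of $\mathcal L_u$.

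Avoiding these countably many subsets, we find $B\in\mathcal L_u$ arbitrarily close to $A_u$ for which every $u_j$ is basic. As $\|u_j\|\to1$ and $B^*u_j\to0$, Theorem 3.1 gives $\tau(B)=\infty$. By (11), the infimum is at most $\|A^*u\|$. □

**Remark 4.1** For polyhedral $K$ there are finitely many subspaces $W(u)$, so $\operatorname{acc}_n(K)=\emptyset$ and $R\equiv\infty$, although $\rho$ may vanish. In Example 3.2 with $a=(0,0,1)$ we have $\rho(A)=R(A)=1/\sqrt5$.

For convex bodies, Theorem 4.1 can be expressed through the area measures $S_j(K,\cdot)$ on the unit sphere.

**Corollary 4.1** *Let $K$ be a compact convex set with nonempty interior in Euclidean $\mathbb R^m$. Let $A$ be the inclusion of a subspace $V$ of dimension $n$, where $1\le n\le m-1$, and put*

$$\delta(V):=\min\{\operatorname{dist}(u,V^\perp):u\in\operatorname{supp}S_{m-n}(K,\cdot)\}.$$

*Then $\tau(A)=1/\delta(V)$ whenever $\delta(V)>0$, and also for almost every $V$.*

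*Proof* A unit vector $u$ is called an $r$-extreme normal vector if its touching cone has dimension at most $r+1$. The touching cone is the smallest face containing $u$ of the normal cone along the face of $K$ exposed by $u$. By Lemma 2.1(b), it spans $W(u)$.

By [16, Theorem 4.5.3], the support of $S_j(K,\cdot)$ is the closure of the set of $(m-1-j)$-extreme unit normal vectors. Since $\|A^*u\|=\operatorname{dist}(u,V^\perp)$, it follows that $\delta(V)=\rho(A)$. Now apply Theorem 4.1(a). Each exceptional condition in its proof reads $W(u_j)\cap V^\perp\ne\{0\}$, and defines a null set of subspaces. □

For a nonpolyhedral set, [17] provides some mapping without a uniform bound. We now show that for semialgebraic sets the failure persists under perturbation, if $n\le m-2$. We use standard facts from [2, Chapter 2]: the Tarski–Seidenberg theorem, the basic properties of dimension, and the partition of a semialgebraic set into finitely many connected semialgebraic real analytic submanifolds.

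**Theorem 4.3** *In addition to the assumptions of this section, let $K$ be semialgebraic and contain no line, and let $n\le m-2$. If $K$ is not polyhedral, then $\tau=\infty$ on a nonempty open subset of $\mathcal L$.*

*Proof* The set $\{A:\tau(A)=\infty\}$ does not depend on the norms and is semialgebraic. Suppose that it has empty interior. Then it has measure zero, so $\rho>0$ almost everywhere by Theorem 4.1(a). We shall deduce that $K$ is polyhedral.

The sets $\operatorname{ext}_j(K)$ are semialgebraic. We first show that $\dim\operatorname{ext}_n(K)\le n$. Otherwise $\operatorname{ext}_n(K)\setminus\{0\}$ contains a smooth submanifold $\Sigma$ of dimension greater than $n$. Fix $u\in\Sigma$ and an $n$-dimensional subspace $T$ of the tangent space at $u$ with $u\notin T$. Choose $A$ such that $A^*u=0$ and $A^*$ is injective on $T$. Then $A^*|_\Sigma$ is a submersion at $u$. By the implicit function theorem, $\ker(B^*)$ meets $\Sigma$ for all $B$ near $A$. So $\rho=0$ near $A$, a contradiction.

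The cone $C:=\operatorname{epi}\sigma$ contains no line, because $\operatorname{int}K\neq\emptyset$. Call the faces $F(u)$ of Lemma 2.1(c) *lower faces*. They are exactly the nonempty faces of $C$ contained in the graph of $\sigma$. Let $G_j$ be the union of the lower faces of dimension at most $j$. This is the graph of $\sigma$ over $\operatorname{ext}_j(K)$, so $\dim G_n\le n$.

We claim that if $j\ge1$ and $\dim G_j\le j$, then there are only finitely many lower faces of dimension $j+1$. It then follows that $\dim G_{j+1}\le j+1$.

To prove the claim, partition $G_j$ into finitely many connected semialgebraic analytic submanifolds $\Sigma_i$. Let $F$ be a lower face of dimension $j+1$. Then $F=C\cap\operatorname{span}F$, and its relative boundary $\partial F\subset G_j$ is a semialgebraic topological manifold of dimension $j$. Since $F$ contains no line and $\dim F\ge2$, it is the convex hull of $\partial F$ [15, Theorem 18.4]. Put

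$$I:=\{i:\dim(\partial F\cap\Sigma_i)=j\}.$$

The union of the sets $\partial F\cap\Sigma_i$ with $i\in I$ is dense in $\partial F$, because its complement has smaller dimension. For $i\in I$, the set $\partial F\cap\Sigma_i$ has nonempty interior in $\Sigma_i$, so $\Sigma_i\subset\operatorname{span}F$ by analyticity. Hence $\operatorname{span}F=\operatorname{span}\bigcup_{i\in I}\Sigma_i$. Thus $I$ determines $F$, and the claim follows.

Since $n\le m-2$, induction gives $\dim G_{m-2}\le m-2$ and $\dim G_{m-1}\le m-1$. It also shows that there are finitely many lower faces of dimensions $m-1$ and $m$.

Let $F$ be a lower face of dimension $m$. Its finitely many facets are closed and cover $\partial F\setminus G_{m-2}$, which is dense in $\partial F$. They therefore cover $\partial F$. A segment from a relative interior point of $F$ to a point of $\operatorname{span}F\setminus F$ must then cross a facet. So $F$ is the intersection of the corresponding half-spaces of $\operatorname{span}F$, and is polyhedral.

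Finally, $\operatorname{barr}(K)$ has nonempty interior, since $K$ contains no line. Hence $\operatorname{barr}(K)\setminus\operatorname{ext}_{m-1}(K)$ is dense in $\operatorname{barr}(K)$. This dense set is covered by the finitely many closed cones $\pi(F)$, where $F$ runs over the lower faces of dimension $m$. So these cones cover $\operatorname{barr}(K)$, and $C$ is generated by these faces together with $(0,1)$. Thus $\sigma$ is polyhedral, and so is $K$. □

**Remark 4.2** The bound $n\le m-2$ cannot be raised. Let $K$ be the second-order cone in $\mathbb R^m$, with $m\ge3$ and $n=m-1$. Then $\operatorname{ext}_n(K)$ is the boundary of $-K$, and (10) holds on a dense open subset of $\mathcal L$.

## 5 Applications to convex multifunctions

Let $\Gamma:U\rightrightarrows V$ be a multifunction between Banach spaces whose graph $\operatorname{Gr}(\Gamma)$ is nonempty, closed and convex. Let $\ell(\Gamma)$ be the least constant $\ell$ such that

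$$\operatorname{dist}(y,\Gamma(x))\le\ell\operatorname{dist}(x,\Gamma^{-1}(y))\quad\text{for all }x\in\operatorname{dom}(\Gamma),\ y\in\Gamma(U),$$

with $\ell(\Gamma)=\infty$ if there is none. This is the Lipschitz constant of $\Gamma$ on its domain for the Hausdorff distance.

Put $L_\Gamma:=(\operatorname{dom}(\Gamma)-\operatorname{dom}(\Gamma))^\perp$, and let $\sigma$ be the support function of $\operatorname{Gr}(\Gamma)$. Let $E_\Gamma$ consist of the pairs $(x^*,y^*)\in\operatorname{barr}(\operatorname{Gr}(\Gamma))$ such that

$$\sigma(x^*+w,y^*)+\sigma(x^*-w,y^*)>2\sigma(x^*,y^*)\quad\text{for all }w\in U^*\setminus L_\Gamma.$$

**Theorem 5.1** *If $\operatorname{ri}\operatorname{dom}(\Gamma)\ne\emptyset$, then*

$$\ell(\Gamma)=\sup\{\operatorname{dist}(x^*,L_\Gamma):(x^*,y^*)\in E_\Gamma,\ \|y^*\|\le1\}.$$

*If $U$ and $V$ are finite dimensional, then $\ell(\Gamma)<\infty$ if and only if $(x^*,0)\in\overline{E_\Gamma}$ implies $x^*\in L_\Gamma$.*

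*Proof* Take $K=\operatorname{Gr}(\Gamma)$ and define $A:V\to U\times V$ by $Ay=(0,y)$. Then

$$D=(-\operatorname{dom}(\Gamma))\times V,\qquad\ker(A^*)=U^*\times\{0\},\qquad L=L_\Gamma\times\{0\},$$

and $\operatorname{bas}(A,K)=E_\Gamma$. For $\lambda>0$, give $U\times V$ the norm $\|x\|+\lambda\|y\|$, and let $\tau_\lambda$ be the corresponding value of $\tau(A)$. Since $S_{(-x,y')}=\Gamma(x)+y'$, this is the least constant for which

$$\operatorname{dist}(y,\Gamma(x))\le\tau_\lambda\operatorname{dist}((x,y),K)\quad\text{for all }x\in\operatorname{dom}(\Gamma),\ y\in V.$$

We have $\operatorname{dist}((x,y),K)\le\operatorname{dist}(x,\Gamma^{-1}(y))$. If $\ell(\Gamma)<\infty$, we also have $\operatorname{dist}(y,\Gamma(x))\le\|y-y'\|+\ell(\Gamma)\|x-x'\|$ for every $(x',y')\in K$. Hence

$$\ell(\Gamma)\le\tau_\lambda\le\max\{\ell(\Gamma),1/\lambda\}. \tag{12}$$

Let $\mu$ be the supremum in the statement. The dual norm is $\max\{\|x^*\|,\|y^*\|/\lambda\}$, so Theorem 3.1 gives $\mu\le\tau_\lambda\le\max\{\mu,1/\lambda\}$. Letting $\lambda\to\infty$ yields $\ell(\Gamma)=\mu$. The last assertion follows from (12) and Corollary 3.1. □

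**Remark 5.1** The hypothesis of [6, Theorem 4.1] forces $x^*\in L_\Gamma$ for every $(x^*,0)$ in the closure of the whole barrier cone of $\operatorname{Gr}(\Gamma)$. That theorem is therefore contained in Theorem 5.1.
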